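# The best coupling block in a block lower triangular preconditioner for complex symmetric linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real form of the system $(W+iT)u=b$, where $W$ is symmetric positive definite and $T$ is symmetric positive semidefinite, both of order $n$. The preconditioner is block lower triangular, both of its diagonal blocks equal $W$, and only its coupling block $C$ is free. If $T$ is positive definite, we prove that some real $C$ makes GMRES terminate in at most five steps in exact arithmetic. For $n\ge6$ and almost all such $(W,T)$, no $C$ achieves four steps for all right-hand sides. If $T$ may be singular, the sharp bound is six. If $C$ must be symmetric, the worst-case number of steps has order $\log n$. The coupling blocks are ideal ones, built from the spectral decomposition of $W^{-1}T$.

**AMS subject classifications:** 65F08, 65F10, 15A29, 14H50.

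**Keywords:** complex linear systems, block lower triangular, ideal preconditioner, GMRES, minimal polynomial, determinantal representation.

## 1. Introduction

Let $W,T\in\mathbb R^{n\times n}$ be symmetric, with $W$ positive definite and $T$ positive semidefinite. These assumptions hold throughout. Separating real and imaginary parts in $(W+iT)(u_1+iu_2)=b_1+ib_2$ gives

$$
\mathcal A\begin{bmatrix}u_1\\u_2\end{bmatrix}
=\begin{bmatrix}W&-T\\T&W\end{bmatrix}\begin{bmatrix}u_1\\u_2\end{bmatrix}
=\begin{bmatrix}b_1\\b_2\end{bmatrix}. \tag{1}
$$

Two known preconditioners for (1) belong to the family

$$
\mathcal G_C=\begin{bmatrix}W&0\\C&W\end{bmatrix}.
$$

**The GSOR preconditioner** of Salkuyeh, Hezari and Edalatpour [1] takes $C=\alpha T$.

**The BLT preconditioner** of Salkuyeh and Salimi Siahkalaei [2] takes $C=\alpha I$.

The second choice does not try to reproduce the block $T$ of $\mathcal A$. It treats the coupling block as a design variable, and so raises the question of how much this block alone can achieve.

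Let $d(C)$ be the degree of the minimal polynomial of $\mathcal G_C^{-1}\mathcal A$. In exact arithmetic, this is the largest number of steps that preconditioned GMRES takes, over all right-hand sides. We ask how small $d(C)$ can be.

The classical termination results modify a diagonal block. Murphy, Golub and Wathen [3] and Ipsen [4] obtain degree two by putting the exact Schur complement, here $W+TW^{-1}T$, on the diagonal. When the original coupling block is kept, convergence is governed by the preconditioned Schur complement [5]. For block diagonal preconditioners, even the exact Schur complement need not give a bounded degree [6]. For a recent block preconditioner for indefinite complex symmetric systems, the bound obtained is $n+1$ [7]. We know of no earlier bound independent of $n$ for a block triangular preconditioner that keeps both diagonal blocks of (1).

In this paper we prove that $d(C)\le5$ is always attainable when $T$ is positive definite, and that $d(C)\le6$ is attainable in general. Both bounds are sharp. The blocks $\alpha T$ and $\alpha I$ are symmetric, and we show that this restriction has a price: the worst case over $(W,T)$ of the least degree attainable with symmetric $C$ is $\Theta(\log n)$.

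The problem reduces to choosing the damping matrix of a quadratic matrix polynomial. Freitas and Lancaster [8] showed that the damping can make all eigenvalues coincide, but this does not control the Jordan blocks, which determine $d(C)$. Prescribing Jordan structure is a problem of Deligne–Simpson type; see [9] for the theory over $\mathbb C$. Rains [10] translates such problems into questions about curves on rational surfaces. We take a similar view, and give a direct construction over $\mathbb R$.

Section 2 constructs the coupling blocks and derives an obstruction for symmetric ones. Section 3 gives examples that prove the lower bounds. Section 4 contains concluding remarks.

## 2. The preconditioner with a free coupling block

For square matrices $D$ and $K$ of the same order, put

$$
M(D,K)=\begin{bmatrix}0&I\\-K&D\end{bmatrix},\qquad Q(\lambda)=\lambda^2I-\lambda D+K .
$$

The matrix $M=M(D,K)$ is the companion linearization of $Q$. Hence $\det(\lambda I-M)=\det Q(\lambda)$, so that $\det M=\det K$. Also, for a scalar polynomial $p$,

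$$
p(M)=0\iff p(\lambda)Q(\lambda)^{-1}\text{ is a matrix polynomial}. \tag{2}
$$

Choose a real matrix $Z$ with $Z^TWZ=I$ and $Z^TTZ=\Sigma\oplus0$, where $\Sigma=\operatorname{diag}(s_1,\dots,s_r)$ and $s_i>0$. The $s_i$ are the nonzero eigenvalues of $W^{-1}T$.

**Lemma 1.** *Let $C_1$ be the leading $r\times r$ block of $Z^TCZ$, and set*

$$
K=I+\Sigma^2,\qquad D=2I+\Sigma^{1/2}C_1\Sigma^{1/2}. \tag{3}
$$

*Then $\mathcal G_C^{-1}\mathcal A$ is similar to a block triangular matrix with diagonal blocks $I_{n-r}$, $M(D,K)$ and $I_{n-r}$. If $Z^TCZ=C_1\oplus0$, it is similar to their direct sum.*

*Proof.* With $S=Z^TTZ$ and $\widetilde C=Z^TCZ$, the preconditioned matrix is similar to

$$
\begin{bmatrix}I&-S\\S-\widetilde C&I+\widetilde CS\end{bmatrix}.
$$

Move the last $n-r$ coordinates of the first block to the front. This gives the asserted triangular or diagonal form, with middle block

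$$
M_1=\begin{bmatrix}I&-\Sigma\\\Sigma-C_1&I+C_1\Sigma\end{bmatrix}.
$$

For $P=\begin{bmatrix}I&0\\I&-\Sigma\end{bmatrix}$ we have $PM_1=M(2I+\Sigma C_1,K)P$. A further similarity by $\Sigma^{1/2}\oplus\Sigma^{1/2}$ gives $M(D,K)$. ∎

Every real $D$ arises from a real $C$ with $Z^TCZ=C_1\oplus0$, and this $C$ is symmetric exactly when $D$ is.

We shall obtain $D$ from the plane curve $\det(xI-yD+K)=0$. This curve meets the line $y=0$ at the negatives of the eigenvalues of $K$. It meets the parabola $x=y^2$ where $y$ is an eigenvalue of $M$. We therefore look for a curve with prescribed multiple points on the line that meets the parabola in at most five points.

In the next two lemmas, $p$ is a real monic polynomial of degree five, $\kappa_1,\dots,\kappa_\ell$ are distinct positive numbers, and $k,m_1,\dots,m_\ell$ are positive integers such that

$$
m_i\le k,\qquad \sum_i m_i=5k,\qquad \prod_i\kappa_i^{m_i}=p(0)^{2k}. \tag{4}
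$$

Put

$$
\chi(x)=\prod_i(x+\kappa_i)^{m_i},\qquad q=x-y^2,\qquad w=yq^2 .
$$

Let $J$ be the ideal $(q,p(y))$ of $\mathbb R[x,y]$, and let $\mathcal V_j$ be the space of polynomials in $J^{2j}$ of total degree at most $5j$. Then $\mathcal V_i\mathcal V_j\subset\mathcal V_{i+j}$ and $w\in\mathcal V_1$.

**Lemma 2.** *If (4) holds, there is $f\in\mathcal V_k$ such that $f(x,0)=\chi(x)$ and $f$ vanishes to order at least $m_i$ at $(-\kappa_i,0)$ for every $i$.*

*Proof.* Let $\gamma=p(0)^2>0$. We first show that

$$
\{f(x,0):f\in\mathcal V_j\}\supset\operatorname{span}\{x,x^2,\dots,x^{5j-1},\,x^{5j}+\gamma^j\}. \tag{5}
$$

For $a\in\mathbb R[y]$, let $[a]$ be obtained by replacing $y^{2i}$ by $x^i$ and $y^{2i+1}$ by $x^iy$. Then $[a]\equiv a\pmod q$, and $[a]$ has degree $\lceil(\deg a)/2\rceil$.

Write $p=\sum p_iy^i$. The polynomials $q^2$, $xq^2$, $q[p]$ and $q[yp]$ belong to $\mathcal V_1$. Their restrictions to $y=0$ are

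$$
x^2,\qquad x^3,\qquad p_4x^3+p_2x^2+p_0x,\qquad x^4+p_3x^3+p_1x^2 .
$$

These span $x,\dots,x^4$, because $p_0\ne0$.

Next write $[p^2]\equiv p^2+q\,a_1(y)\pmod{q^2}$, and let $a$ be the remainder of $a_1$ modulo $p$. Then $[p^2]-q[a]\in\mathcal V_1$. Its restriction is $x^5+\gamma$ plus a combination of $x,\dots,x^4$. This proves (5) for $j=1$.

To pass from $j$ to $j+1$, note that products of the available monomials give $x^2,\dots,x^{5j+3}$. Multiplying $x^5+\gamma$ by $x$, by $x^{5j-1}$ and by $x^{5j}+\gamma^j$ supplies the three remaining elements. Thus (5) holds for all $j$.

Suppose that all $m_i=k$. Then $\ell=5$ and $\prod\kappa_i=\gamma$. By (5), $\prod(x+\kappa_i)$ is the restriction of an element of $\mathcal V_1$, and we take its $k$th power.

Suppose now that some $m_i<k$. We construct

$$
f=\sum_{j=0}^{k-1}f_jw^j,\qquad f_j\in\mathcal V_{k-j}.
$$

The multiplicity conditions say that the coefficient of $y^j$ in $f$ vanishes to order at least $(m_i-j)_+$ at $x=-\kappa_i$. By (4) and (5), we can choose $f_0$ with $f_0(x,0)=\chi(x)$.

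For $1\le j<k$, the coefficient of $y^j$ is $x^{2j}f_j(x,0)$ plus a polynomial determined by $f_0,\dots,f_{j-1}$. We have $(m_i-j)_+\le m_i(k-j)/k$, with strict inequality when $m_i<k$. Hence the number of conditions on $f_j$ is

$$
\sum_i(m_i-j)_+\le5(k-j)-1 .
$$

By (5), $f_j(x,0)$ may be $x$ times any polynomial of degree at most $5(k-j)-2$. The nodes $-\kappa_i$ are nonzero, so Hermite interpolation meets all the conditions. There are no conditions for $j\ge k$. ∎

Step 3 of the next proof is the classical construction of a determinantal representation from a divisor of degree $g-1$ without sections; see [11]. We apply it on the normalization of the curve, and this is what controls the Jordan blocks.

**Lemma 3.** *If (4) holds and $K=\bigoplus_i\kappa_iI_{m_i}$, there is a real $D$ with $p(M(D,K))=0$.*

*Proof.* Take $f$ from Lemma 2. Its coefficient of $x^{5k}$ is one. Thus $f(y^2,y)$ is monic of degree $10k$. It is divisible by $p^{2k}$, so it equals $p^{2k}$. In particular, neither $q$ nor $y$ divides $f$, and $f$ is coprime to $w$.

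*Step 1: a component with real points.* Let $\mathbb F\subset\mathbb R$ be the countable field generated by the $\kappa_i$ and the coefficients of $f$. Choose real $x_0,y_0$ that are algebraically independent over $\mathbb F$, and put

$$
t=-(f/w^k)(x_0,y_0),\qquad F=f+tw^k .
$$

The polynomial $F$ has all the properties listed in Lemma 2, and $F(y^2,y)=p^{2k}$.

Since $f/w^k$ is nonconstant, $t$ is transcendental over $\mathbb F$ and the gradient of $f/w^k$ is nonzero at $(x_0,y_0)$. Hence $(x_0,y_0)$ is a smooth point of $F=0$.

As a polynomial in $t$, $F$ is linear with coprime coefficients. By Gauss's lemma it is irreducible in $\mathbb F(t)[x,y]$. Its total degree equals its degree in $x$, so the same is true of its irreducible factors over $\mathbb C$. We normalize these factors to be monic in $x$. They are then conjugate over $\mathbb F(t)$. Their restrictions to $y=0$ are monic divisors of $\chi$, so they lie in $\mathbb F[x]$ and therefore coincide.

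Exactly one factor $h$ vanishes at the smooth real point $(x_0,y_0)$. Consequently $h$ is real. With $\delta=\deg h$, the number of factors is $5k/\delta$, and

$$
h(x,0)^{5k/\delta}=\chi(x). \tag{6}
$$

Let $\Gamma$ be the compact Riemann surface of $h=0$, and let $g$ be its genus. Complex conjugation acts on $\Gamma$ and fixes infinitely many points, which we call real.

Let $H$ be the pole divisor of $y$. It has degree $\delta$. Points outside its support are called finite. Since $x$ is integral over $\mathbb C[y]$ and $x/y$ is integral over $\mathbb C[1/y]$, the pole divisor of $x$ is at most $H$.

*Step 2: two regular functions.* Put $\psi(x)=\prod_i(x+\kappa_i)$. Neither $q$ nor $y$ vanishes identically on $\Gamma$. We claim that $p(y)/q$ and $\psi(x)/y$ have no finite poles.

Expand $F\in J^{2k}$ in powers of $q$, with coefficients in $\mathbb R[y]$. Since $F(y^2,y)=p^{2k}$, we can write

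$$
F=p^{2k}+\sum_{j=1}^{2k}c_j(x,y)\,p^{2k-j}q^j
$$

with polynomials $c_j$. Thus on $\Gamma$ the function $p/q$ satisfies a monic equation whose coefficients have no finite poles. So it has none either.

At a zero of $y$, the function $\xi=x+\kappa_i$ vanishes for some $i$. In the variables $\xi,y$, every monomial of $F$ has degree at least $m_i$, and $\xi^{m_i}$ has a nonzero coefficient. If $\operatorname{ord}\xi<\operatorname{ord}y$, this monomial would have strictly smaller order than all the others, which contradicts $F=0$. Hence $\xi/y$ is regular there, and the claim follows.

*Step 3: the matrices.* For a divisor $\Delta$, let $L(\Delta)$ be the space of meromorphic functions with divisor at least $-\Delta$.

Start with a divisor of degree $2g-1$ supported at a real point. Its space has dimension $g$ by Riemann–Roch. Subtract $g$ real points in succession, each chosen to lower the dimension; only finitely many points are excluded at each stage. We obtain a real divisor $\Delta$ of degree $g-1$ with $L(\Delta)=0$. It is nonspecial, so

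$$
\dim L(\Delta+jH)=j\delta\qquad(j\ge0).
$$

Let $V=L(\Delta+H)$. This space is invariant under conjugation, so it has a basis of real functions. Write this basis as a column $v=(v_1,\dots,v_\delta)^T$.

Suppose that $\sum_{j=0}^ay^j\phi_j=0$ with $\phi_j\in V$. Comparing orders at the poles of $y$ shows that $\phi_a\in L(\Delta)=0$. Hence the $v_i$ are linearly independent over $\mathbb C[y]$. Counting dimensions gives

$$
L(\Delta+jH)=V\oplus yV\oplus\dots\oplus y^{j-1}V. \tag{7}
$$

Since $xV\subset L(\Delta+2H)$, there are real matrices $D_0,K_0$ with

$$
xv=(yD_0-K_0)v .
$$

The polynomial $\det(xI-yD_0+K_0)$ vanishes on $\Gamma$, has degree $\delta$ and is monic in $x$. It therefore equals $h$. Also $qv=-Q_0(y)v$, where $Q_0(y)=y^2I-yD_0+K_0$.

By Step 2 and (7), there are matrix polynomials $R,\widetilde R$ with $(p/q)v=R(y)v$ and $(\psi/y)v=\widetilde R(y)v$. Independence over $\mathbb C[y]$ now gives

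$$
p(y)I=-R(y)Q_0(y),\qquad \psi(yD_0-K_0)=y\widetilde R(y).
$$

The first identity and (2) show that $p(M(D_0,K_0))=0$. The second gives $\psi(-K_0)=0$, so $K_0$ is diagonalizable over $\mathbb R$.

Finally, $\det(xI+K_0)=h(x,0)$. By (6), the direct sum of $5k/\delta$ copies of $K_0$ is similar to $K$ over $\mathbb R$. The same similarity, applied to the direct sum of copies of $D_0$, gives $D$. ∎

**Theorem 1.** *Let $W$ be symmetric positive definite and $T$ symmetric positive semidefinite. There is a real $C$ with $d(C)\le5$ if $T$ is nonsingular, and with $d(C)\le6$ otherwise. It can be chosen so that the eigenvalues of $\mathcal G_C^{-1}\mathcal A$ are real and lie in $[(1+\rho^2)^{-1},(1+\rho^2)^{3/2}]$, where $\rho$ is the spectral radius of $W^{-1}T$.*

*Proof.* By Lemma 1, it suffices to find a real $D$ such that $M(D,K)$ is annihilated by a polynomial $p$ of degree at most five with roots in the stated interval. If $T$ is singular, we then use $(\lambda-1)p(\lambda)$.

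Let $\kappa_1,\dots,\kappa_\ell$ be the distinct eigenvalues of $K=I+\Sigma^2$, ordered so that their multiplicities satisfy $m_1\ge\dots\ge m_\ell$. If $\ell\le4$, take $D=I+K$ and $p=(\lambda-1)\prod(\lambda-\kappa_i)$.

Let $\ell\ge5$. Put $t=\sum_{i\ge5}m_i$ and $k=\lfloor(t+4m_5)/5\rfloor$. Then $k\ge m_5$ and $0\le5k-t\le4m_5$. Choose integers $m_1',\dots,m_4'\in[0,m_5]$ with sum $5k-t$, and set $m_i'=m_i$ for $i\ge5$. Thus $m_i'\le k$ and $\sum m_i'=5k$.

Define $\bar\kappa>0$, $\theta>0$ and $p$ by

$$
\bar\kappa^{5k}=\prod_i\kappa_i^{m_i'},\qquad
\theta^6=\frac{(\kappa_1\kappa_2\kappa_3\kappa_4)^2}{\bar\kappa^{5}},\qquad
p(\lambda)=(\lambda-\theta)\prod_{i=1}^4\Bigl(\lambda-\frac{\kappa_i}{\theta}\Bigr).
$$

Then $p(0)^2=\bar\kappa^5$, so (4) holds for the nonzero $m_i'$. Lemma 3 supplies a damping matrix for the summand $\bigoplus\kappa_iI_{m_i'}$ of $K$.

Each remaining diagonal entry of $K$ is some $\kappa_i$ with $i\le4$. Give it the scalar damping $\theta+\kappa_i/\theta$. The resulting quadratic $(\lambda-\theta)(\lambda-\kappa_i/\theta)$ divides $p$. The direct sum of these damping matrices is the required $D$.

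With $L=\log(1+\rho^2)$, the numbers $\log\kappa_i$ and $\log\bar\kappa$ lie in $[0,L]$. The formula for $\theta$ gives $\log\theta\in[-5L/6,4L/3]$ and $\log(\kappa_i/\theta)\in[-L,3L/2]$ for $i\le4$. ∎

We turn to symmetric coupling blocks. The $2\times2$ step in the next proof is the familiar one from Horn's construction of matrices with prescribed eigenvalues and singular values [12]. We apply it to many pairs at once.

**Theorem 2.** *Let $W$ be symmetric positive definite and $T$ symmetric positive semidefinite. There is a real symmetric $C$ with $d(C)\le2\lfloor\log_2n\rfloor+2$ if $T$ is nonsingular, and with $d(C)\le2\lfloor\log_2n\rfloor+3$ otherwise.*

*Proof.* We show by induction that any $\sigma_1\ge\dots\ge\sigma_r>0$ are the singular values of a real matrix $Y$ whose minimal polynomial $m_Y$ has degree at most $\lfloor\log_2r\rfloor+1$. The case $r=1$ is clear.

For $r\ge2$, let $l=\lfloor r/2\rfloor$ and $\gamma=\sigma_{l+1}$. For $i\le l$, put

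$$
\tau_i=\frac{\sigma_i\sigma_{r+1-i}}{\gamma},\qquad
\beta_i=\frac{\sqrt{(\sigma_i^2-\gamma^2)(\gamma^2-\sigma_{r+1-i}^2)}}{\gamma}.
$$

The matrix $\begin{bmatrix}\gamma&\beta_i\\0&\tau_i\end{bmatrix}$ has singular values $\sigma_i$ and $\sigma_{r+1-i}$, as its determinant and Frobenius norm show. If $r$ is odd, the unpaired singular value is $\gamma$. Hence a matrix of the form $\begin{bmatrix}\gamma I_{r-l}&B\\0&\operatorname{diag}(\tau_i)\end{bmatrix}$ has the required singular values.

By induction, there are orthogonal $U_1,U_2$ such that $Y'=U_1\operatorname{diag}(\tau_i)U_2^T$ satisfies $\deg m_{Y'}\le\lfloor\log_2r\rfloor$. The matrix

$$
Y=\begin{bmatrix}\gamma I&BU_2^T\\0&Y'\end{bmatrix}
$$

has the required singular values and is annihilated by $(\lambda-\gamma)m_{Y'}$. This completes the induction.

After an orthogonal similarity, we obtain such a $Y$ with $Y^TY=K$. For $D=Y+Y^T$ we have $Q(\lambda)=(\lambda I-Y^T)(\lambda I-Y)$. Thus $m_Y^2Q^{-1}$ is a matrix polynomial. Now apply (2) and Lemma 1. ∎

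The next lemma will show that the logarithm is necessary. Its proof uses an isospectral flow to decouple a quadratic pencil, an idea developed in [13, 14]. The flow chosen here is monotone for majorization.

**Lemma 4.** *Let $D$ be real symmetric, and let $K$ be symmetric positive definite with eigenvalues $\kappa_1,\dots,\kappa_n$. Let $d$ be the degree of the minimal polynomial of $M(D,K)$, and put $N(c)=\#\{i:\kappa_i\ge c\}$. There are numbers $\pi_j>0$ and positive integers $n_j,e_j$ with $\sum n_j=n$ such that:*

*(a) the vector containing each $\log\pi_j$ repeated $n_j$ times is majorized by $(\log\kappa_i)$;*

*(b) $n_j\le e_jN(\pi_j)$ for every $j$, and $\sum e_j<2d$.*

*Proof.* *Step 1: decoupling.* Put $\Omega=KD-DK$ and $E=\frac12(D\Omega-\Omega D)$. Starting from the given pair, solve

$$
\dot K=EK+KE,\qquad \dot D=\Omega K-K\Omega+ED+DE
$$

in the space of symmetric pairs. Comparing coefficients gives

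$$
\dot Q(\lambda)=(\lambda\Omega+E)^TQ(\lambda)+Q(\lambda)(\lambda\Omega+E).
$$

Since $\lambda\Omega+E$ has trace zero, for each real $\lambda$ the matrix $Q(\lambda)$ evolves by congruences of determinant one. Its determinant and its number $\nu(\lambda)$ of negative eigenvalues are preserved. In particular, $K=Q(0)$ remains positive definite.

For smooth convex $\varphi$, let $\Phi=\varphi'(\log K)$. In an orthonormal eigenbasis of the current $K$,

$$
\frac d{dt}\operatorname{tr}\varphi(\log K)=2\operatorname{tr}(\Phi E)
=-\sum_{a,b}(\Phi_{aa}-\Phi_{bb})(K_{aa}-K_{bb})D_{ab}^2\le0. \tag{8}
$$

For $\varphi=\exp$ this reads $\frac d{dt}\operatorname{tr}K=-\|\Omega\|_F^2$. Moreover, $\operatorname{tr}D^2-2\operatorname{tr}K=\operatorname{tr}M^2$ is constant. The solution is therefore bounded and exists for all positive time, and $\|\Omega\|_F^2$ is integrable. Along a sequence of times it tends to a commuting pair.

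Diagonalizing that pair factors $\det Q$ into $n$ real monic quadratics with positive constant terms. By (8), the logarithms of these constant terms are majorized by $(\log\kappa_i)$.

*Step 2: nesting.* To each factor with real roots $a\le b$, attach the interval $[a,b]$. If $\lambda$ is real and is not a root of $\det Q$, then $\nu(\lambda)$ is the number of intervals containing $\lambda$.

If two intervals satisfy $a<a'\le b<b'$, replace them by $[a,b']$ and $[a',b]$, and change the two factors accordingly. This preserves $\det Q$ and the formula for $\nu$. All four endpoints have the same sign, so the new constant terms lie between the old ones and have the same product. Majorization is therefore preserved too.

The sum of the squared lengths increases strictly, so the process stops. Any two intervals are then nested or disjoint.

List the distinct quadratic factors, with multiplicities $n_j$ and constant terms $\pi_j$. Then (a) holds.

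*Step 3: multiplicities.* Let $p$ be the minimal polynomial of the original $M$. We consider three kinds of factor. For real roots we assume that they are positive; the negative case follows on replacing $(\lambda,D)$ by $(-\lambda,-D)$.

*Case 1: a nonreal root $z$.* Let $e_j$ be the multiplicity of $z$ in $p$. Then $n_j\le e_j\dim\ker Q(z)$. For a unit vector $v\in\ker Q(z)$, the real quadratic $v^*Q(\lambda)v$ has roots $z,\bar z$. Thus $v^*Kv=|z|^2=\pi_j$. The Courant–Fischer theorem gives $\dim\ker Q(z)\le N(\pi_j)$.

*Case 2: real roots $a<b$.* Set $e_j=1$. Take $\alpha=a-\varepsilon$ and $\beta=b-\varepsilon$ with $\varepsilon>0$ small. Every interval containing $\alpha$ also contains $a$, and so, by nesting, contains $[a,b]$. Therefore $\nu(\beta)\ge\nu(\alpha)+n_j$. On the other hand,

$$
\frac{Q(\beta)}\beta=\frac{Q(\alpha)}\alpha+(\beta-\alpha)\Bigl(I-\frac K{\alpha\beta}\Bigr),
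$$

and the last term has $N(ab)$ negative eigenvalues. Hence $n_j\le N(\pi_j)$.

*Case 3: a double root $a$.* Let $e_j$ be the multiplicity of $a$ in $p$. By nesting, the intervals of positive length with endpoint $a$ all lie on one side of $a$. So the multiplicity of $a$ in $\det Q$ is $2n_j+|\nu(a-)-\nu(a+)|$.

By Rellich's theorem, the eigenvalues of $Q(\lambda)/\lambda$ form analytic branches near $a$. Consider the branches that vanish at $a$. Their orders $o_i$ are at most $e_j$, by (2). Set $\eta_i=1$ if the sign changes from negative to positive, $\eta_i=-1$ for the opposite change, and $\eta_i=0$ otherwise. Then

$$
2n_j=\sum o_i-\Bigl|\sum\eta_i\Bigr|\le\sum(o_i-\eta_i).
$$

A branch with positive derivative contributes zero to the last sum. Every other branch contributes at most $e_j+1\le2e_j$. The derivatives at $a$ are the eigenvalues of the compression of $I-K/a^2$ to $\ker Q(a)$, so at most $N(a^2)$ of them are nonpositive. Thus $n_j\le e_jN(\pi_j)$.

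Cases 1 and 3 together contribute at most $d$ to $\sum e_j$. A family of distinct intervals of positive length, nested or disjoint and with endpoints among $d$ points, has at most $d-1$ members. Hence Case 2 contributes at most $d-1$, and (b) follows. ∎

**Remark 1.** The five-step bound extends beyond (1). Let $[A_{ij}]$ be a real $2\times2$ block matrix with $A_{11},A_{12},A_{22}$ square and nonsingular, and precondition it by $\begin{bmatrix}A_{11}&0\\C&A_{22}\end{bmatrix}$. Put $B=A_{11}^{-1}A_{12}$. The similarity $\begin{bmatrix}I&0\\I&B\end{bmatrix}$ turns the preconditioned matrix into $M(D,K)$, with

$$
D=2I-BA_{22}^{-1}C,\qquad K=I-BA_{22}^{-1}A_{21}.
$$

The proof of Theorem 1 gives degree at most five whenever $K$ is diagonalizable with positive eigenvalues.

**Remark 2.** Like the preconditioners of [3, 4], those above are ideal. Their construction uses the full spectral decomposition of $W^{-1}T$. We make no claim about the sparsity or norm of $C$, or about the effect of rounding errors.

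## 3. Extremal examples

Three examples show that Theorem 1 is sharp and that Theorem 2 has the correct order. Positive numbers are called *independent* if their logarithms are linearly independent over $\mathbb Q$. A subgroup of $\mathbb C^\times$ generated by $j$ elements contains at most $j$ independent numbers.

**Example 1.** *Let $T$ be positive definite, and suppose that the $n$ numbers $\kappa_i=1+s_i^2$ are independent. This holds for almost all positive definite pairs $(W,T)$. If $n\ge6$, then $d(C)\ge5$ for every real or complex $C$.*

Suppose that $d(C)\le4$. Then $M(D,K)$ is annihilated by a monic quartic $p=\sum p_i\lambda^i$ with $p_0\ne0$. By (2),

$$
Q(\lambda)(\lambda^2I+\lambda R_1+R_0)=p(\lambda)I
$$

for some matrices $R_0,R_1$. Comparing coefficients gives $R_1=D+p_3I$, $R_0=p_0K^{-1}$ and

$$
K+p_0K^{-1}=D^2+p_3D+p_2I .
$$

Thus $D$ commutes with the diagonal matrix $K+p_0K^{-1}$. Two diagonal entries of this matrix coincide only if $\kappa_i\kappa_j=p_0$. By independence, this happens for at most one pair.

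Hence $(D,K)$ splits into at least $n-1\ge5$ diagonal blocks $(D_j,K_j)$. The numbers $\det K_j=\det M(D_j,K_j)$ are independent, but they lie in the group generated by the four roots of $p$. This is a contradiction.

If $Z^TCZ$ is diagonal, there are $n$ blocks, and the same count gives $d(C)\ge n$. This applies to the GSOR preconditioner, and to the BLT preconditioner when $WT=TW$.

**Example 2.** *There is a singular positive semidefinite $T$ such that, with $W=I$, we have $d(C)\ge6$ for every real or complex $C$.*

We first prove a dimension inequality of the type due to Scott [15]. Let $D,K$ be complex matrices of order $n'$ with no common nontrivial invariant subspace, and let $K$ be nonsingular. Write $M=M(D,K)$, and let $\mathcal Z(\cdot)$ denote the centralizer. We claim that

$$
\dim\mathcal Z(M)+\dim\mathcal Z(K)\le n'^2+2. \tag{9}
$$

To $(X,X')\in\mathcal Z(M)\oplus\mathcal Z(K)$ attach the linear functional

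$$
(\dot D,\dot K)\longmapsto
\operatorname{tr}\Bigl(X\begin{bmatrix}0&0\\-\dot K&\dot D\end{bmatrix}\Bigr)+\operatorname{tr}(X'\dot K).
$$

It vanishes on all pairs $(BD-DB,\,BK-KB)$. By Schur's lemma these pairs form a space of dimension $n'^2-1$. So the functionals obtained span a space of dimension at most $n'^2+1$.

If the functional is zero, then $X_{22}=0$ and $X_{12}=X'$. The equation $XM=MX$ then gives

$$
X_{11}=-X'D,\qquad X_{21}=-X'K,\qquad KX'D=DX'K .
$$

Hence $X'K$ commutes with both $D$ and $K$, and is scalar. The kernel of our map therefore has dimension at most one, which proves (9).

Assume in addition that the minimal polynomial of $M$ has degree at most five. The Weyr characteristics of $M$ then have at most five entries in all, with sum $2n'$. The sum of their squares is $\dim\mathcal Z(M)$, so $\dim\mathcal Z(M)\ge4n'^2/5$. If $K$ is diagonalizable, with multiplicities $a_1,\dots,a_5\ge0$ of sum $n'$, then (9) gives $\sum(a_i-n'/5)^2\le2$. Therefore

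$$
|a_i-a_5|\le2. \tag{10}
$$

We can now define the example. Take independent $\kappa_1,\dots,\kappa_5>1$. Choose a vector of positive integers $m=(m_1,m_2,m_3,m_4,1)$ that lies in no proper subspace of $\mathbb Q^5$ spanned by elements of $\{0,1,2,3\}^5$. This is possible because finitely many hyperplanes through the origin cannot contain all vectors of this form. Let

$$
T=\Bigl(\bigoplus_{i=1}^5\sqrt{\kappa_i-1}\,I_{m_i}\Bigr)\oplus[0].
$$

Suppose that $d(C)\le5$. By Lemma 1, the minimal polynomial $p$ of the preconditioned matrix annihilates $M(D,K)$ and has the root $1$. Its roots therefore generate a group with at most four generators.

Bring $(D,K)$ to simultaneous block triangular form over $\mathbb C$, with irreducible diagonal pairs $(D_j,K_j)$. Each $K_j$ is diagonalizable, and $p$ annihilates each $M(D_j,K_j)$. Since $m_5=1$, (10) shows that the multiplicity vector of each $K_j$ belongs to $\{0,1,2,3\}^5$.

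These vectors add up to $m$, so they span $\mathbb Q^5$. Hence five of the numbers $\det K_j$ are independent. Each is a product of roots of $p$, which is a contradiction.

**Example 3.** *Let $T$ be positive definite, and suppose that $\kappa_i=1+s_i^2$ satisfies $\log\kappa_i>n\log\kappa_{i+1}$ for $i<n$. Then $d(C)>\frac12\log_2n$ for every real symmetric $C$.*

Apply Lemma 4 to the pair (3). Number the $\pi_j$ in nonincreasing order, and put $t_j=n_1+\dots+n_j$ and $t_0=0$. For $t=t_{j-1}$, majorization gives

$$
(n-t)\log\pi_j\ \ge\ \sum_{l\ge j}n_l\log\pi_l\ \ge\ \sum_{i>t}\log\kappa_i\ \ge\ \log\kappa_{t+1}>0 .
$$

Hence $\pi_j>\kappa_i$ for all $i\ge t+2$, so $N(\pi_j)\le t_{j-1}+1$. Part (b) of the lemma now yields

$$
t_j+1\le(1+e_j)(t_{j-1}+1).
$$

It follows that $n+1\le\prod_j(1+e_j)\le2^{\sum e_j}<4^{d(C)}$.

Table 1 collects the results.

**Table 1.** Worst case, over $(W,T)$, of the least attainable $d(C)$.

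| Coupling block | Matrix $T$ | Number of steps |
|---|---|---|
| $Z^TCZ$ diagonal | positive definite | at least $n$ |
| Real symmetric | positive definite | between $\frac12\log_2n$ and $2\log_2n+2$ |
| Arbitrary real | positive definite | exactly $5$ for every $n\ge6$ |
| Arbitrary real | positive semidefinite | exactly $6$, taking the worst case over $n$ as well |

## 4. Conclusion

The coupling block alone can make GMRES terminate in a number of steps that does not depend on the size of system (1), while both diagonal blocks of the preconditioner remain equal to $W$. The sharp number is five for positive definite $T$ and six for positive semidefinite $T$. A bound independent of $n$ requires nonsymmetric coupling blocks, since symmetric ones need $\Theta(\log n)$ steps in the worst case. We have not determined the best constant in the symmetric case, nor whether a five-step block can be chosen with $\|Z^TCZ\|_2$ bounded in terms of $\rho$ alone.
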